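\documentclass[journal]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cC}{{\mathcal{C}}}
\newcommand{\cF}{{\mathcal{F}}}
\newcommand{\cM}{{\mathcal{M}}}
\newcommand{\cO}{{\mathcal{O}}}
\newcommand{\cT}{{\mathcal{T}}}
\newcommand{\ent}{{\mathsf{S}}}
\newcommand{\mi}{{\mathsf{I}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{{\mathrm{d}}}
\newcommand{\GV}{\delta_{\mathrm{GV}}}
\newcommand{\opt}{\omega_{\mathrm{opt}}}

\title{Erasure Threshold Versus Ensemble Minimum Distance of Doubly-Generalized LDPC Codes: A Universal Bound, Sharp Near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trade-off is established between iterative decoding over the binary erasure channel and the ensemble relative minimum distance $\omega^*$, defined as the first zero of the growth rate of the average weight distribution. If an unstructured doubly-generalized LDPC (D-GLDPC) ensemble of design rate $R$ decodes at erasure probability $\eps$, then $R\le 1-h(\omega^*)-\eps[1-h(\min\{\omega^*/\eps,1/2\})]$, whatever its local codes and degrees. For $\eps>e^{-2}$ the bound is sharp near capacity: as the gap $\Delta=1-\eps-R$ tends to zero, the largest possible $\omega^*$ is $(1+o(1))\Delta/\log_2(1/\eps)$. Unstructured irregular LDPC ensembles miss this value by a constant factor. For these channels, generalized nodes therefore give a strictly better trade-off near capacity than any choice of LDPC degree distributions.
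\end{abstract}

\section{Introduction}
Codes on graphs are usually designed against two figures of merit. The decoding threshold locates the waterfall, and the minimum distance is the usual indicator of the error floor. Gallager's low-density parity-check (LDPC) codes \cite{gallager} were extended to generalized LDPC (GLDPC) codes \cite{tanner}, whose check nodes (CNs) are arbitrary linear codes. They were later extended to doubly-generalized LDPC (D-GLDPC) codes \cite{wang}, whose variable nodes (VNs) are arbitrary as well. A principal reason for studying these extensions is the hope of doing well by both measures at once.

Each measure can be computed for a given ensemble. Over the binary erasure channel (BEC), the threshold follows from the extrinsic information transfer (EXIT) functions of the local codes \cite{ashikhmin,stability}. The distance is read from the growth rate of the average weight distribution, obtained for irregular LDPC ensembles in \cite{burshtein,di} and for D-GLDPC ensembles by Flanagan, Paolini, Chiani and Fossorier \cite{flanagan,flanagan2}. In \cite{flanagan} the threshold is optimized with and without a constraint that ensures a positive relative distance. This raises two questions. What is the best compromise that any choice of local codes can reach? And is it better than the best that LDPC codes can reach?

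The classical capacity-achieving LDPC sequences have sublinear distance because of their degree-two VNs \cite{di}, and the rates attainable by LDPC ensembles of linear distance were studied in \cite{pishro}. Degree-two VNs can be avoided, however, and capacity can be approached with linear distance at each fixed gap \cite{scaling}. The issue is thus the size of the relative distance. A loss of relative distance on approaching capacity has been observed numerically, for example for GLDPC ensembles \cite{liu} and spatially coupled ensembles \cite{mitchell}. Known limits on iterative decoding near capacity concern the graph density \cite{sason}, the number of iterations \cite{wiechman} and the matching of EXIT curves \cite{ashikhmin,measson}.

In this paper, successful iterative decoding over the BEC is shown to force an explicit lower bound on the growth rate of every unstructured D-GLDPC ensemble. The bound depends only on the design rate and the erasure probability $\eps$. For $\eps>e^{-2}$, which covers capacities up to $0.86$, an ensemble is constructed that meets it to first order in the gap to capacity. No sequence of unstructured LDPC ensembles does so. At arbitrary gaps, the optimum is determined to within an explicit factor. The proof extends the area argument of \cite{ashikhmin}. It shows that the entropy available to codewords of a given weight is bounded below by a \emph{weighted} area in the EXIT chart.

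The distance considered throughout is the ensemble relative minimum distance of \cite{flanagan}, which is defined through the average weight distribution. A typical code may have a larger distance than this, and no upper bound on the distance of individual codes is claimed. Other channels and multi-edge type ensembles are not treated.

\section{Preliminaries and Notation}\label{sec:prelim}
We write $\log$ for the base-$2$ logarithm, $h$ for the binary entropy function, $\ent$ for entropy, $\mi$ for mutual information, and $(x)_+=\max\{x,0\}$. The Gilbert--Varshamov distance $\GV\in(0,1/2)$ at rate $R$ is given by $h(\GV)=1-R$.

An ensemble $\cM$ has finitely many node types. A VN of type $t\in I_v$ encodes $k_t$ code bits onto $q_t$ sockets by a binary generator matrix of rank $k_t$. A CN of type $t\in I_c$ requires its $s_t$ sockets to carry a word of a binary linear code of dimension $h_t$. The fractions of edges at each type, $\lambda_t$ and $\rho_t$, are rational. The $E$ sockets on the two sides are joined by a uniformly random permutation. With $N$ the number of code bits, put $D=E/N\ge1$. The design rate is
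\[
R=1-D\sum_{t\in I_c}\rho_t(1-h_t/s_t),
\]
and we assume $0<R<1$. In an \emph{LDPC ensemble}, the VNs are repetition codes and the CNs are single parity-check (SPC) codes of length at least two.

A \emph{local word} of a CN is one of its codewords. A local word of a VN is an input word together with its encoding. A \emph{profile} assigns to each node type a probability distribution on its local words. Let $S_v$ and $S_c$ be the sums of the entropies of these distributions over all VNs and over all CNs, divided by $N$. The \emph{weight} of the profile is the expected fraction of code bits equal to $1$. The profile is \emph{balanced} if the expected fraction $\beta$ of sockets carrying a $1$ is the same on both sides.

A balanced profile is the empirical distribution of $2^{N(S_v+S_c)+o(N)}$ configurations of local words, whenever the counts involved are integers. Each configuration is consistent with the permutation with probability $1/\binom{E}{\beta E}$. The growth rate of the average number of codewords of weight $\omega N$ is therefore
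\begin{equation}\label{eq:H}
H(\omega)=\max\{S_v+S_c-Dh(\beta)\},
\end{equation}
where the maximum is over balanced profiles of weight $\omega$. This is the growth rate per code bit of \cite{flanagan}, in entropy form and in base $2$. The \emph{ensemble relative minimum distance} is
\[
\omega^*=\inf\{\omega>0: H(\omega)\ge0\}.
\]
It is the parameter $\alpha^*$ of \cite{flanagan}, normalized by the block length rather than by the number of VNs. By Markov's inequality, almost all codes have no word with relative weight in a given compact subinterval of $(0,\omega^*)$.

If $A^{(t)}$ is the weight enumerator of CN type $t$, put $a(z)=\sum_t(\rho_t/s_t)\log A^{(t)}(z)$. Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
S_c\le Da(z)-D\beta\log z\qquad\text{for all }z>0.
\end{equation}

Suppose that the sockets of a CN are erased independently with probability $z$. Let $Y(z)$ be the probability that a socket is not determined by the other sockets of its node, averaged over all CN sockets. Define $Z_x(y)$ in the same way for the VNs, with code bits erased with probability $x$ and sockets with probability $y$. These are nondecreasing polynomials on $[0,1]$. The ensemble \emph{decodes at} $\eps\in(0,1)$ if
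\begin{equation}\label{eq:DE}
Z_\eps(Y(z))<z\qquad\text{for all }z\in(0,1].
\end{equation}
This is the density evolution condition for iterative decoding with optimal local decoders \cite{stability}. The \emph{gap} is $\Delta=1-\eps-R$.

\section{Trade-off for General Irregular D-GLDPC Code Ensembles}\label{sec:results}
For $0\le\omega\le1/2$ and $0<\eps\le1$, define
\[
\Phi_\eps(\omega)=h(\omega)-\eps\,h(\min\{\omega/\eps,1/2\}).
\]
For $\eps<1$ this function increases strictly from $0$ to $1-\eps$. On $[0,\eps/2]$ its derivative is $\log\frac{1-\omega}{\eps-\omega}$, so it is convex there and
\begin{equation}\label{eq:slope}
\Phi_\eps(\omega)\ge\omega\log(1/\eps),\qquad 0\le\omega\le\eps/2 .
\end{equation}
Our main result is the following.
\medskip
\begin{theorem}\label{thm:main}
If a D-GLDPC ensemble decodes at $\eps$ with gap $\Delta$, then $\omega^*\le1/2$ and
\begin{equation}\label{eq:main}
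\Phi_\eps(\omega^*)\le\Delta .
\end{equation}
If no CN code has an identically zero coordinate, then in addition
\begin{equation}\label{eq:spectrum}
H(\omega)\ge\Phi_\eps(\omega)-\Delta,\qquad 0<\omega\le1/2 .
\end{equation}
\end{theorem}
\medskip
For $0<R<1-\eps$, let $\opt(R,\eps)$ be the supremum of $\omega^*$ over all D-GLDPC ensembles that have design rate at least $R$ and decode at $\eps$. Theorem~\ref{thm:main} states that $\opt\le\bar\omega$, where $\bar\omega=\Phi_\eps^{-1}(1-\eps-R)$. We have $\bar\omega=\GV$ for $\eps\le2\GV$, and $\bar\omega<\GV$ otherwise. The next two theorems answer the questions of the introduction near capacity.
\medskip
\begin{theorem}\label{thm:sharp}
For every fixed $\eps\in(e^{-2},1)$,
\[
\lim_{\Delta\downarrow0}\frac{\opt(1-\eps-\Delta,\eps)}{\Delta}=\frac1{\log(1/\eps)} .
\]
\end{theorem}
\medskip
\begin{theorem}\label{thm:ldpc}
For every $\eps\in(0,1)$ there is a constant $c>0$ such that every LDPC ensemble that decodes at $\eps$ with gap $\Delta\le c$ satisfies
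\[
\omega^*\le(1-c)\frac{\Delta}{\log(1/\eps)} .
\]
\end{theorem}
\medskip
No bound on the degrees is assumed in Theorem~\ref{thm:ldpc}. Our proof does not give a numerical value for $c$. The last result applies at every gap.
\medskip
\begin{theorem}\label{thm:all}
Let $\kappa(\eps)=\log\eps/\log(\eps\ln2)$. For all $0<R<1-\eps$,
\[
\kappa(\eps)\,\bar\omega\le\opt(R,\eps)\le\bar\omega .
\]
If $\eps\le\min\{1/2,-\log(1-\GV)\}$, then $\opt(R,\eps)=\GV$.
\end{theorem}
\medskip
For $\eps\le e^{-2}$, the range left out of Theorem~\ref{thm:sharp}, we have $\kappa(\eps)>0.84$. Moreover, $\kappa(\eps)\to1$ as $\eps\to0$.

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, Theorems~\ref{thm:sharp} and~\ref{thm:all} in Section~\ref{sec:constr}, and Theorem~\ref{thm:ldpc} in Section~\ref{sec:ldpc}.

\section{Proof of the Main Result}\label{sec:proof}
We evaluate (\ref{eq:H}) on profiles that describe the uncertainty left at a node part of the way through decoding.
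\medskip
\begin{definition}
Fix a node and $x\in(0,1]$. Erase each of its code bits (a CN has none) independently with probability $x$. Give its sockets independent labels $U_i$, uniform on $[0,1]$. Let $\cC(t)$ be the space of local words that vanish on all unerased code bits and on all sockets with $U_i>t$. The \emph{residual word at level} $u$ is a uniformly random element of $\cC(u)$.
\end{definition}
\medskip
Let $f_i(t)$ be the probability that socket $i$ is not determined by the rest of the node when sockets are erased with probability $t$. Then $i$ lies in the support of $\cC(t)$ with probability $tf_i(t)$. Erasing socket $i$ raises the dimension by one exactly when $i$ is not so determined. Since $\cC(0)=\{0\}$, it follows that
\begin{equation}\label{eq:area}
\mathbb{E}\dim\cC(u)=\sum_i\int_0^uf_i(t)\,\dd t .
\end{equation}
This is the area theorem of \cite{ashikhmin}. At $u=1$ it gives
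\begin{equation}\label{eq:areas}
D\int_0^1Y=D-(1-R),\qquad D\int_0^1Z_x=x .
\end{equation}

For $0<\beta\le1/2$, define the continuous function
\[
K_\beta(m)=\begin{cases}m,&0\le m\le2\beta,\\[2pt] m\log\dfrac{m}{m-\beta},&2\beta\le m\le1,\end{cases}
\]
and put $K_0=0$. The proof has two parts, one local and one global.

\subsection{Entropy of a residual word}
\begin{lemma}\label{lem:local}
Let $w$ be the residual word at level $u>0$. Let $\omega_j$ be the probability that code bit $j$ of $w$ equals $1$, and let $\beta_i=uf_i(u)/2$ be the probability that socket $i$ carries a $1$. Then
\[
\ent(w)\ge\sum_j\Phi_x(\omega_j)+\sum_i\int_0^1K_{\beta_i}(tf_i(t))\frac{\dd t}{t} .
\]
\end{lemma}
\begin{IEEEproof}
Let $\cF_t$ be generated by the erasure pattern of the code bits and by the variables $\max\{U_i,t\}$. It determines $\cC(t)$, and it grows as $t$ decreases. We have
\begin{equation}\label{eq:three}
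\ent(w)=\mi(w;\cF_1)+\mi(w;\cF_u\mid\cF_1)+\ent(w\mid\cF_u).
\end{equation}

The erasure indicators of the code bits are independent. Hence the first term is at least the sum over $j$ of the information between bit $j$ of $w$ and its own indicator. That bit is $0$ unless it is erased, and $\omega_j\le x/2$. This information therefore equals $h(\omega_j)-xh(\omega_j/x)=\Phi_x(\omega_j)$.

The last term of (\ref{eq:three}) is $\mathbb{E}\dim\cC(u)$. Since $tf_i(t)\le2\beta_i$ for $t\le u$, by (\ref{eq:area}) it supplies the parts of the integrals over $[0,u]$.

For the middle term, take $u\le t'<t\le1$, and let $\xi_i$ be the indicator of $t'<U_i\le t$. The $\xi_i$ are independent given $\cF_t$, so
\[
\mi(w;\cF_{t'}\mid\cF_t)\ge\sum_i\mi(w_i;\xi_i\mid\cF_t),
\]
where $w_i$ is the value on socket $i$. Sockets with $f_i\equiv0$ may be ignored. Let $\Lambda_i\in\cF_t$ be the event that $i$ lies in the support of $\cC(t)$; its probability is $m=tf_i(t)$. Given $\Lambda_i$, the variable $\xi_i$ is independent of $\cF_t$ and has mean $(t-t')/t$. Therefore
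\[
\mi(w_i;\xi_i\mid\cF_t)\ge m\,\mi(w_i;\xi_i\mid\Lambda_i).
\]
The event $w_i=1$ implies $\Lambda_i$, so its probability given $\Lambda_i$ is $\beta_i/m$. On the other hand, $\xi_i=1$ forces $w_i=0$. Write the last mutual information as an average of divergences over the two values of $\xi_i$, and keep only the term $\xi_i=1$. This gives
\[
\mi(w_i;\xi_i\mid\cF_t)\ge m\,\frac{t-t'}{t}\log\frac{1}{1-\beta_i/m}=\frac{t-t'}{t}K_{\beta_i}(m).
\]
Summing over a partition of $[u,1]$ and refining the partition gives the parts of the integrals over $[u,1]$.
\end{IEEEproof}

\subsection{Weighted area in the EXIT chart}
We have $Y(1)>0$, since otherwise (\ref{eq:areas}) would give $R=1-D\le0$. The functions $zY(z)$ and $yZ_x(y)$ are strictly increasing. Let $v_x$ be the largest $v\in(0,1]$ with $vZ_x(v)\le Y(1)$; it depends continuously on $x$. Call a pair $(x,v)$ \emph{admissible} if either $x=\eps$ and $0<v\le v_\eps$, or $\eps\le x\le1$ and $v=v_x$.

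Given an admissible pair, define $u\in(0,1]$ and $\beta$ by
\begin{equation}\label{eq:balance}
uY(u)=vZ_x(v)=2\beta .
\end{equation}
Give each CN the law of its residual word at level $u$. Give each VN the law of its residual word at level $v$, with code bits erased with probability $x$. By (\ref{eq:balance}) this profile is balanced. Let $\omega\in(0,x/2]$ be its weight.

The function $(m,b)\mapsto m\log\frac{m}{m-b}$ is jointly convex, being the perspective of $p\mapsto-\log(1-p)$. Also, $\Phi_x$ is convex on $[0,x/2]$. Summing Lemma~\ref{lem:local} over the nodes and applying Jensen's inequality, we obtain
\begin{align}
S_c&\ge D\int_0^1K_\beta(zY(z))\frac{\dd z}{z},\label{eq:Sc}\\
S_v&\ge\Phi_x(\omega)+D\int_0^1K_\beta(yZ_x(y))\frac{\dd y}{y}.\label{eq:Sv}
\end{align}

Now give the unit square the density $K_\beta'(yz)$. The integrals in (\ref{eq:Sc}) and (\ref{eq:Sv}) are then the masses of the regions $\{y<Y(z)\}$ and $\{z<Z_x(y)\}$. The mass of the whole square is
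\[
\int_0^1K_\beta(m)\frac{\dd m}{m}=2\beta+\Big[m\,h(\beta/m)\Big]_{m=2\beta}^{m=1}=h(\beta),
\]
which is exactly the quantity subtracted in (\ref{eq:H}). Let $\cO$ be the intersection of the two regions, and let $\cT$, the decoding tunnel, be the complement of their union. It follows that
\begin{equation}\label{eq:weighted}
H(\omega)\ge\Phi_x(\omega)-D\iint_{\cT}K_\beta'(yz)+D\iint_{\cO}K_\beta'(yz).
\end{equation}

The density equals $1$ for $yz<2\beta$. For $m>2\beta$, the inequality $\ln(1+t)\le t$ gives
\begin{equation}\label{eq:negative}
K_\beta'(m)=\log\Big(1+\frac{\beta}{m-\beta}\Big)-\frac{\beta\log e}{m-\beta}\le0 .
\end{equation}
If $x=\eps$, then $\cO$ is empty by (\ref{eq:DE}). If $v=v_x$, then $u=1$ or $v=1$, and in either case $yz<2\beta$ on $\cO$. Thus the density is at most $1$ on $\cT$ and equal to $1$ on $\cO$. Writing $|\cdot|$ for ordinary area, (\ref{eq:areas}) gives $D(|\cT|-|\cO|)=1-R-x$. In particular, $\Delta\ge0$. Hence
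\begin{equation}\label{eq:path}
H(\omega)\ge\Phi_x(\omega)-(1-R-x)\ge\Phi_\eps(\omega)-\Delta ,
\end{equation}
where the second step holds because
\[
\Phi_x(\omega)+x=h(\omega)+x\big[1-h(\min\{\omega/x,1/2\})\big]
\]
is nondecreasing in $x$.

The admissible pairs form a continuous path from $(\eps,0)$ to $(1,v_1)$. Along it, $\omega$ varies continuously from $0$ to some $\omega_1\in(0,1/2]$. So (\ref{eq:path}) holds for every $\omega\in(0,\omega_1]$. At the end of the path, the first inequality in (\ref{eq:path}) reads $H(\omega_1)\ge R>0$, so that $\omega^*\le\omega_1$. For $0<\omega<\omega^*$ we have $H(\omega)<0$ and hence $\Phi_\eps(\omega)<\Delta$. This proves (\ref{eq:main}).

Finally, if no CN coordinate is identically zero, then $Y(1)=1$. In that case $v_1=1$ and $\omega_1=1/2$, which proves (\ref{eq:spectrum}).\hfill$\blacksquare$

\section{Ensembles Approaching the Bound}\label{sec:constr}
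The constructions combine two known devices: long random local codes, as in \cite{barg}, and a high-rate outer code that removes light words, as in \cite{raptor}. Here the outer code is placed inside the nodes.

\subsection{Long random local codes}
The union bound shows that the socket-averaged erasure function $f$ of a code with weight enumerator $A$ satisfies
\begin{equation}\label{eq:union}
f(z)\le(A(z)-1)/z .
\end{equation}
\begin{lemma}\label{lem:subcode}
Let $\cC_0$ be a code with length $s_0$, rate $R_0$ and enumerator $A_0$. Put $a_0=s_0^{-1}\log A_0$, and let $0<r<R_0$ and $\eta>0$. For all large $L$, the direct sum $\cC_0^L$ has a subcode of rate at least $R_0-r-\eta$ and distance at least $2$ whose enumerator satisfies, with $n=Ls_0$,
\[
n^{-1}\log A(z)\le(a_0(z)-r)_++\eta z^2,\qquad0\le z\le1 .
\]
Its erasure function $f$ is at most that of $\cC_0$. If $\cC_0=\mathbb{F}_2$, we may also require $f(z)\le\eta z$ for $0\le z\le r-\eta$.
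\end{lemma}
\begin{IEEEproof}
Impose $\lceil rn\rceil$ uniformly random parity checks on $\cC_0^L$. Passing to a subcode cannot increase $f$. By Markov's inequality, with probability at least $1-1/n$ every nonconstant coefficient of $A$ is at most $n^22^{-rn}$ times the corresponding coefficient of $A_0^L$. For large $n$ there is then no word of weight $1$, and
\[
A(z)\le1+n^22^{n(a_0(z)-r)} .
\]
Fix $z_1>0$ with $a_0(z_1)<r$, so that $A(z_1)\to1$. On $[0,z_1]$,
\[
A(z)-1\le(z/z_1)^2(A(z_1)-1)\le\eta z^2/2 .
\]
On $[z_1,1]$, the excess of $n^{-1}\log A$ over $(a_0-r)_+$ is at most $(1+2\log n)/n\le\eta z_1^2$.

If $\cC_0=\mathbb{F}_2$, then (\ref{eq:union}) gives the last assertion on $[0,z_1]$. A random column lies in the span of $j$ others with probability at most $2^{j-rn}$, so $\mathbb{E}f(r-\eta)\to0$. With high probability $f(r-\eta)\le\eta z_1$, and monotonicity covers the remaining range.
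\end{IEEEproof}
\medskip
\begin{lemma}\label{lem:mixture}
Let $F:[0,1]\to[0,1]$ be nondecreasing, right-continuous and constant near $1$, with $F(0)=0$. For every $\eta>0$ there is a finite family of CN types of total edge fraction $F(1)$ whose contributions to $Y(z)$, to $a(z)$ and to the redundancy per edge are at most
\[
F(z)+\eta z,\qquad\int_0^{\log(1+z)}\!\!F+\eta z^2,\qquad\int_0^1(F(1)-F)+\eta ,
\]
respectively, for $0\le z\le1$.
\end{lemma}
\begin{IEEEproof}
We may assume that $\eta$ is small. Cut the support of $\dd F$ into intervals $(r',r'+\eta/3]$. Assign the mass of each interval to the code of Lemma~\ref{lem:subcode} with $\cC_0=\mathbb{F}_2$, $r=r'+2\eta/3$ and tolerance $\eta/3$. For $z\le r'+\eta/3$ this code has $f(z)\le\eta z$, and for larger $z$ its mass is counted in $F(z)$. The other two bounds follow from $a_0(z)=\log(1+z)$ and integration by parts.
\end{IEEEproof}
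\medskip
All these codes have distance at least $2$. Small changes in their edge fractions are therefore absorbed by the error terms, and the fractions may be taken rational.

\subsection{Proof of Theorem \ref{thm:sharp}}
The upper bound follows from (\ref{eq:main}) and (\ref{eq:slope}). For the lower bound, fix $\eps>e^{-2}$ and let $\theta\to0$ through rational values. We construct an ensemble with gap at most $(2+o(1))\theta$. The tolerance $\eta$ is chosen last, with $\eta<\theta^2/2$.

\emph{Variable nodes.} There is one VN type. It encodes $k$ bits into two copies of each bit and $\theta k$ uniformly random parities, so that $D=2+\theta$. Let $B(X,y)$ enumerate its local words, with $X$ marking the input weight and $y$ the weight of the parities. By Markov's inequality, the parities can be chosen so that
\[
B(X,y)\le1+k^32^{-\theta k}(1+X)^k(1+y)^{\theta k}.
\]
Put $y_0=\theta^{1/4}$. For small $\theta$ we have $B(\theta/4,y_0)\to1$ as $k\to\infty$. For large $k$, the argument of Lemma~\ref{lem:subcode} then gives $B(X,y_0)-1\le\eta X$ for $X\le\theta/4$, and
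\begin{equation}\label{eq:B}
k^{-1}\ln B(X,y_0)\le\big(X-\theta\ln2+\theta y_0\big)_++\eta X
\end{equation}
for $X\le1$. The union bound gives $Z_\eps(y)\le(B(y^2,y)-1)/y$. Also, a socket carrying a copy of a bit is undetermined with probability at most $\eps y$. Consequently,
\begin{equation}\label{eq:Z}
Z_\eps(y)\le\eta y\ \ (y\le\sqrt\theta/2),\qquad DZ_\eps(y)\le2\eps y+\theta\ \ (y\le1).
\end{equation}

\emph{Check nodes.} Put $s=\lceil\theta^{-1/4}\rceil$, $\rho=1/(\eps s)$ and
\begin{gather*}
P(z)=\rho\big(1-(1-z)^{s-1}\big),\qquad T(z)=\frac{Dz-\theta-\theta^2}{2\eps},\\
F(z)=\min\{(T(z)-P(z))_+,\,1-\rho\}.
\end{gather*}
Since $T'>1/\eps>P'$, the function $F$ is nondecreasing. For small $\theta$ it reaches $1-\rho$ before $z=1$. A fraction $\rho$ of the edges goes to the code of Lemma~\ref{lem:subcode}, with $\cC_0$ the SPC code of length $s$ and $r=\theta/(D\rho)$. The remaining edges go to the family given by Lemma~\ref{lem:mixture} for $F$.

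\emph{Decoding.} We have
\[
Y(z)\le\max\{P(z),T(z)\}+\eta z\le3z/\eps .
\]
If $Y(z)\le\sqrt\theta/2$, then (\ref{eq:DE}) follows from the first part of (\ref{eq:Z}). Suppose that $Y(z)>\sqrt\theta/2$. The inequality $P(z)>T(z)$ would imply $(1-1/s)z>z-\theta$, hence $z<s\theta$ and $Y(z)=O(\theta^{3/4})$, which is impossible. So $Y(z)\le T(z)+\eta$, and (\ref{eq:Z}) gives
\[
DZ_\eps(Y(z))\le Dz-\theta^2+2\eta<Dz .
\]

\emph{Rate.} The redundancy per code bit is at most $D\int_0^1(1-P-F)+\theta+O(\eta)$. We have
\[
1-P-F\le\max\{1-T,\rho(1-z)^{s-1}\},
\]
and the first entry is the larger one for $z\le\eps/3$. The redundancy is therefore at most
\[
\frac{(2\eps+\theta+\theta^2)^2}{4\eps}+D(1-\eps/3)^{s-1}+\theta+O(\eta)=\eps+2\theta+o(\theta).
\]

\emph{Growth rate.} Consider a balanced profile of weight $\omega=O(\theta)$, and put $m=D\beta/2$ and $\tau=\theta\ln2$. The parities carry weight $2(m-\omega)$ per code bit, so $\omega\le m\le\omega+\theta/2$. Gibbs' inequality and (\ref{eq:B}), with $X=m$, give
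\[
S_v\ln2\le(m-\tau)_+-m\ln m-(m-\omega)\ln\frac{\sqrt\theta}{m}+o(m).
\]
Here and below, $o(m)/m\to0$ uniformly as $\theta\to0$.

The SPC enumerator is at most $\cosh(sz)\le e^{s^2z^2/2}$. Moreover, $F(z)\le(\theta+1/s+sz)z/\eps$, which is $o(z)$ for $z=O(\sqrt\theta)$. Thus (\ref{eq:gibbs}), with $z=\sqrt{\eps m}$, gives
\[
S_c\ln2\le(m-\tau)_+-m\ln(\eps m)+o(m).
\]
Finally, since $\beta\le m$,
\[
-Dh(\beta)\ln2\le2m\ln m-2m+o(m).
\]
The sum of the three bounds is
\[
m\ln(1/\eps)-2\min\{m,\tau\}-(m-\omega)\ln\frac{\sqrt\theta}{m}+o(m).
\]
Since $\ln(\sqrt\theta/m)\to\infty$, the third term outweighs any gain from taking $m>\omega$. Hence
\[
H(\omega)\ln2\le\omega\ln(1/\eps)-2\min\{\omega,\tau\}+o(\omega).
\]
As $\ln(1/\eps)<2$, this is negative for $0<\omega\le(1-o(1))2\theta/\log(1/\eps)$. Taking $\theta=(1-o(1))\Delta/2$ completes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:all}}
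Write $\ell=-\log(1-\omega)$ and $\omega_c=1-2^{-\eps}\in[\eps/2,1/2]$, and define
\[
\Psi_\eps(\omega)=\begin{cases}h(\omega)-\ell\ln(e\eps/\ell),&0<\omega\le\omega_c,\\ h(\omega)-\eps,&\omega_c\le\omega\le1/2,\end{cases}
\]
with $\Psi_\eps(0)=0$. We first show that $\opt\ge\omega_0$ whenever $\Psi_\eps<\Delta$ on $[0,\omega_0]$.

Choose $\Delta'$ with $\max_{[0,\omega_0]}\Psi_\eps<\Delta'<\Delta$, and choose $\eps'>\eps$ with $\eps'+\Delta'<1-R$. Note that $\Psi_{\eps'}\le\Psi_\eps$. Use repetition VNs of a large degree $d$. Define $r_0\ge\Delta'/d$ by $(d-1)r_0(r_0/\eps')^{1/(d-1)}=\Delta'$. Apply Lemma~\ref{lem:mixture} to the function $F$ that vanishes below $r_0$ and equals $\min\{(r/\eps')^{1/(d-1)},1\}$ for $r\ge r_0$. Then
\[
d\int_0^\ell F=\begin{cases}\big((d-1)\ell(\ell/\eps')^{1/(d-1)}-\Delta'\big)_+,&\ell\le\eps',\\ d\ell-\eps'-\Delta',&\ell\ge\eps'.\end{cases}
\]
The redundancy per code bit is at most $\eps'+\Delta'+d\eta$, and
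\[
Z_\eps(Y(z))\le(\eps/\eps')(1+\eta)^{d-1}z .
\]
For small $\eta$, the ensemble thus has rate at least $R$ and decodes at $\eps$.

Here $\beta=\omega$ and $S_v=h(\omega)$. Taking $z=\omega/(1-\omega)$ in (\ref{eq:gibbs}) gives
\[
H(\omega)\le\max\{h(\omega)-d\ell,\ \Psi_{\eps'}(\omega)-\Delta'+O(1/d)\}+d\eta .
\]
This is negative on $[d^{-3},\omega_0]$ if $d$ is large and $\eta$ is then taken small. For $\omega<d^{-3}$, take $z=\sqrt\omega$ instead. Then $\log(1+z)<r_0$, so
\[
H(\omega)\le(1-d/2)h(\omega)+d\eta\omega<0 .
\]
Hence $\opt\ge\omega_0$.

It remains to compare $\Psi_\eps$ with $\Phi_\eps$. They agree on $[\omega_c,1/2]$. Put $b=\eps\ln2$ and $\mu=-\ln(1-\omega)$. On $(0,\omega_c]$ we have $\omega\le\mu\le b$ and $\mu/\omega\le e^\mu$, so
\[
\Psi_\eps(\omega)\ln2-\omega\ln\frac1b=\omega\Big(\ln\frac\mu\omega-\mu\Big)+(\mu-\omega)\ln\frac\mu b\le0 .
\]
That is, $\Psi_\eps(\omega)\le\omega\log(1/\eps)/\kappa(\eps)$ on this interval. On the same interval,
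\[
(1-\omega)\Psi_\eps'(\omega)=(1-\omega)\log\frac{1-\omega}{\omega}+\log\frac\mu b\ge\log\frac1b-h(\omega).
\]
So $\Psi_\eps$ is strictly increasing when $\eps\le1/2$. If $\eps\le1/2$ and $\bar\omega\ge\omega_c$, it follows that $\opt=\bar\omega=\GV$. This includes the last assertion of the theorem.

In the remaining cases we claim that $\Delta\ge\bar\omega\log(1/\eps)$. Indeed, (\ref{eq:slope}) extends to $[0,\omega_c]$, because $(h(\omega)-\eps)/\omega$ increases up to $\omega_c$. For $\eps\ge1/2$ it extends to $[0,1/2]$, because $\Phi_\eps$ is concave on $[\eps/2,1/2]$ and $1-\eps\ge\frac12\log(1/\eps)$. The claim follows, and it gives $\Psi_\eps<\Delta$ on $[0,\kappa(\eps)\bar\omega)$.\hfill$\blacksquare$

\section{LDPC Ensembles Do Not Reach the Bound}\label{sec:ldpc}
In this section we prove Theorem~\ref{thm:ldpc}. We show that near-equality in Section~\ref{sec:proof} would force $\lambda'(0)\rho'(1)>1$, where $\lambda$ and $\rho$ are the usual edge-perspective degree polynomials. For such LDPC ensembles the growth rate is positive near zero \cite{di}, and so $\omega^*=0$.

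If the theorem fails, there is a sequence of LDPC ensembles with $\Delta\to0$, and there are weights $0<\omega<\omega^*$, such that $\Delta\le(1+o(1))\omega\log(1/\eps)$. By Theorem~\ref{thm:main}, $\omega\to0$. All asymptotics below refer to this sequence.

Let $L_d$ be the fraction of VNs of degree $d$, and let $n_s$ be the number of CNs of degree $s$ per code bit. Write $Z=Z_\eps$. Then $Z(y)=\eps\lambda(y)$ and $Y(z)=1-\rho(1-z)$, and (\ref{eq:DE}) forces $L_1=0$. Take the profile of Section~\ref{sec:proof} with $x=\eps$ and weight $\omega$. Putting $\omega_d=\eps v^d/2$ and $M=2D\beta$, we have
\[
\omega=\sum_dL_d\omega_d,\quad M=2\sum_ddL_d\omega_d\ge4\omega,\quad D\int_0^vZ=2\omega .
\]
By (\ref{eq:DE}) and (\ref{eq:balance}), $Y(u)\le v$ and $Z(v)\le u$.

\emph{Step 1: three losses must be small.} By (\ref{eq:slope}) and (\ref{eq:Sv}),
\[
\Gamma_1=S_v-\omega\log\frac1\eps-D\int_0^1K_\beta(yZ(y))\frac{\dd y}{y}\ge0 .
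\]
Let $P_s$ be the law of the residual word of a CN of degree $s$. Replace the laws $P_s$ by the laws $Q_s(w)\propto\zeta^{|w|}$, with the common parameter $\zeta$ chosen to preserve $\beta$. This raises $S_c$ by
\[
\Gamma_2=\sum_sn_s\,\mathrm{KL}(P_s\|Q_s),
\]
where $\mathrm{KL}$ is the relative entropy. Finally, put $\Gamma_3=D|\cT\cap\{yz>2\beta\}|$. Retaining these terms in the derivation of (\ref{eq:weighted}), and using (\ref{eq:negative}), we get
\[
0>H(\omega)\ge\omega\log(1/\eps)-\Delta+\Gamma_1+\Gamma_2+\Gamma_3 .
\]
Hence each $\Gamma_i$ is $o(\omega)$.

It follows that $u\to0$. To see this, note that $\lambda(v)\le v$, and that $\lambda(v)\le\sum_dL_dv^{d-1}$ because the edge perspective favours high degrees. So $\lambda(v)^2\le2\omega/\eps\to0$. If $u>2Z(v)$, the rectangle $3v/4<y<v$, $3u/4<z<u$ lies in $\cT\cap\{yz>2\beta\}$. This would give $\Gamma_3\ge M/8\ge\omega/2$. Therefore $u\le2Z(v)\to0$.

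\emph{Step 2: the CN curve is nearly affine.} For a nonzero word $w$ of even weight,
\[
P_s(w)=2(u/2)^{|w|}(1-u/2)^{s-|w|},
\]
while $P_s(0)=2(1-u/2)^s-(1-u)^s$. Let $t_j$ be the value of $Q_s/P_s$ on words of weight $j$. Then, whatever the value of $\zeta$,
\[
\frac{t_0t_4}{t_2^2}=\frac{2(1-u/2)^s}{2(1-u/2)^s-(1-u)^s}.
\]
Fix $\Lambda>1$, and suppose that $1/\Lambda\le su\le\Lambda$. This ratio is then bounded away from $1$, and the weights $0$, $2$ and $4$ have $P_s$-probabilities bounded away from $0$. In nats, the relative entropy is the $P_s$-mean of the nonnegative quantity $t_{|w|}-1-\ln t_{|w|}$. So it is bounded below by a positive constant depending only on $\Lambda$. Since $\Gamma_2=o(\omega)$, we may let $\Lambda\to\infty$ so slowly that
\begin{equation}\label{eq:middle}
\sum_{1/\Lambda\le su\le\Lambda}n_s\,su=o(\omega).
\end{equation}

The expected number of CNs per code bit with at least two sockets erased at level $u$ is $D\int_0^u(Y(u)-Y(z))\,\dd z$. The region measured by this integral is covered by $\cT$ and by $\{y\le v,\ z<Z(y)\}$. The number is therefore at most $\Delta+2\omega=O(\omega)$. Consequently $\sum_{su>\Lambda}n_s=O(\omega)$, and
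\[
J=\sum_{su<1/\Lambda}n_s\,s(s-1)u^2=O(\omega).
\]
Put $W=\sum_{su>\Lambda}n_s\,su$. From (\ref{eq:middle}) and the identity $DuY(z)=\sum_sn_s\,su\,(1-(1-z)^{s-1})$, we obtain
\begin{equation}\label{eq:Yaffine}
DuY(z)=W+Jz/u+o(\omega)
\end{equation}
uniformly for $u\le z\le9u$.

Let $g\ge Y$ be the inverse function of $Z$. We have $D\int_u^{9u}(g-Y)\le\Gamma_3=o(\omega)$. Since $g$ is increasing and $J=O(\omega)$, equation (\ref{eq:Yaffine}) implies
\begin{equation}\label{eq:gaffine}
Du\,g(z)=W+Jz/u+o(\omega),\qquad u\le z\le8u .
\end{equation}

\emph{Step 3: the slope $J$ is of order $\omega$.} The function $-(1-p)\log(1-p)/p$ is strictly decreasing and equals $1$ at $p=1/2$. Let $1+c_\eps>1$ be its value at $p=\eps/2$. Then
\[
S_v=\sum_dL_dh(\omega_d)\ge\omega\log\frac1\eps+(2+c_\eps)\omega+\frac M2\log\frac1v .
\]
Put $m(y)=DyZ(y)$ and $y_2=g(2u)$. Then $m(v)=M$ and $m(y_2)\ge2M$. The function $\ln m$ is increasing and convex in $\ln y$, so
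\[
\int_v^1\frac{M}{m(y)}\frac{\dd y}{y}\le2\ln\frac{y_2}{v}.
\]
Using $-\ln(1-p)\le p+p^2$ for $p\le1/2$, we deduce
\[
D\int_0^1K_\beta(yZ(y))\frac{\dd y}{y}\le2\omega+\frac M2\log\frac1v+M\ln\frac{y_2}{v}.
\]
Since $M/v\le Du$ and $v\ge Y(u)$, the last term is at most $Du(g(2u)-Y(u))=J+o(\omega)$. Thus $\Gamma_1\ge c_\eps\omega-J-o(\omega)$, and so $J\ge(c_\eps-o(1))\omega$.

\emph{Step 4: degree-two VNs dominate.} As $\ln Z$ is convex in $\ln y$, we have $g(4u)^2\ge g(2u)g(8u)$. Substituting (\ref{eq:gaffine}) gives $WJ\le o(\omega)(W+J)$. By Step 3, $W=o(\omega)$.

Hence $y_2=(1+o(1))Y(2u)$, and $t=g(4u)/y_2\to2$. Now
\[
2\lambda(y_2)=\lambda(ty_2)\ge t\lambda'(0)y_2+t^2\big(\lambda(y_2)-\lambda'(0)y_2\big),
\]
which yields $\lambda(y_2)\le(1+o(1))\lambda'(0)y_2$. Since $Y(z)\le\rho'(1)z$, we conclude that
\[
2u=\eps\lambda(y_2)\le(1+o(1))\,\eps\lambda'(0)\rho'(1)\cdot2u .
\]
So $\lambda'(0)\rho'(1)>1$ eventually, contradicting $\omega^*>0$.\hfill$\blacksquare$

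\section{Examples}\label{sec:examples}
Table~\ref{table:regular} compares Theorem~\ref{thm:main} with the standard numerical values for four regular LDPC ensembles of rate $1/2$. The bound is evaluated at the threshold of each ensemble. It is informative well away from capacity. For instance, no D-GLDPC ensemble with the rate and threshold of the $(6,12)$ ensemble can improve on its ensemble distance by more than about $6\%$.

\begin{table}[!t]
\caption{Threshold $\eps$, ensemble distance $\omega^*$ and the bound $\bar\omega$ at rate $1/2$, where $\GV=0.110$.}\label{table:regular}
\begin{center}
\begin{tabular}{lccc}
\hline\hline
\emph{Ensemble} & $\eps$ & $\omega^*$ & $\bar\omega$\\
\hline
$(3,6)$ & $0.4294$ & $0.023$ & $0.055$\\
$(4,8)$ & $0.3834$ & $0.063$ & $0.079$\\
$(5,10)$ & $0.3416$ & $0.084$ & $0.093$\\
$(6,12)$ & $0.3075$ & $0.096$ & $0.102$\\
\hline\hline
\end{tabular}
\end{center}
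\end{table}

As a second example, consider the design problem of \cite{flanagan} at rate $1/2$. Any D-GLDPC ensemble that decodes at $\eps=0.49$ has $\omega^*<0.01$, which is less than a tenth of $\GV$. Conversely, $\omega^*\ge0.055$ is impossible if the ensemble decodes at $\eps=0.44$. On the channel $\eps=1/2$, Theorem~\ref{thm:sharp} gives $\opt\sim\Delta$. To first order, the relative distance that can be obtained there equals the rate that is given up.

\section{Conclusion}
The rate, erasure threshold and ensemble relative minimum distance of every unstructured D-GLDPC ensemble satisfy one explicit inequality. For $\eps>e^{-2}$, this inequality gives the exact first-order trade-off near capacity, which D-GLDPC ensembles attain and LDPC ensembles do not. The exact optimum at general gaps and the best LDPC constant are not determined here. It would also be of interest to know whether, on a general binary-input symmetric channel, the same first-order bound holds with $\eps$ replaced by the Bhattacharyya parameter.

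\end{document}
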